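\documentclass{amsart}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\pspace}{\Omega}
\newcommand{\SetR}{\mathbb{R}}
\newcommand{\SetZ}{\mathbb{Z}}
\newcommand{\credal}{\mathcal{M}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cohull}{co}
\DeclareMathOperator{\closure}{cl}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[Sampling for Coherent Choice]{Sample Sizes and Sampling Rounds
for Coherent Choice in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We study how many classical decision problems must be solved to
  recover, within a tolerance $\epsilon$, the decisions that are
  optimal for some element of a credal set of finite dimension $k$.
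  Utility is bounded, and the options are seen only through an exact
  solver which returns one Bayes decision per probability. For every
  convex credal set, up to factors exponential in $k$, a sample drawn
  in advance must be as large as an $\epsilon$-net, two rounds of
  randomised sampling need the square root of that size, and further
  rounds do not help. Two rounds also achieve order $\epsilon^{-k/2}$
  for non-convex credal sets if the first round may use mixtures. If
  only elements of the credal set may be used, then the number of
  rounds needed to guarantee this order for all credal sets of
  dimension $k$ grows like $\log k$.
\end{abstract}

\maketitle

\section{Introduction}

A decision maker whose beliefs are described by a set $\credal$ of
probabilities may retain every option that maximises expected utility
for at least one of them. For convex $\credal$ this is Levi's
E-admissibility \cite{levi}. The rule also makes sense without
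convexity, and on a finite state space it distinguishes any two sets of
probabilities \cite{kss}. As it involves one classical decision problem
for each element of $\credal$, it usually has to be approximated.

Troffaes \cite{troffaes} showed that $\credal$ can be replaced by a
finite net with a controlled effect on choice. For a tolerance
$\epsilon$ in dimension $k$, his net has size of order $\epsilon^{-k}$,
and he reduced it only by passing to pairwise choice. He ended by
proposing to sample from $\credal$ and to solve a classical problem for
each sampled probability, and asked how large the sample has to be.

We answer this question for credal sets of finite dimension, assuming
bounded utility and an exact solver for classical problems. The answer
depends on how often we may inspect the solutions before sampling
further. Let $\credal$ be convex, and let $N_\epsilon$ be the size of
its smallest $\epsilon$-net. Up to factors exponential in $k$, one
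round needs $N_\epsilon$ probabilities, whatever the sampling
distribution, and two randomised rounds need $\sqrt{N_\epsilon}$. In
the worst case over decision problems, this cannot be improved even
with full knowledge of the problem.

For non-convex sets, two rounds still achieve order $\epsilon^{-k/2}$
if the first may use mixtures of elements of $\credal$. Without
mixtures the situation changes. In the worst case over credal sets, the
number of rounds needed for order $\epsilon^{-k/2}$ then lies between
$1+\log_9(k/2)$ and $2+\lceil\log_2(k+1)\rceil$.

The exponent $k/2$ itself is classical in the approximation of convex
bodies \cite{dudley,bi}, also with constants exponential in the
dimension \cite{nnr,afm}. Sequential methods which attain it are known,
such as the sandwich algorithm for $k=1$ \cite{rote} and the adaptive
methods described in \cite{lbk}. Our contribution is to determine how
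little adaptivity is needed, with bounds that match for each convex
credal set separately, and to show that the answer depends on
convexity.

Section~\ref{sec:choice} defines sampling schemes and translates the
problem into geometry. Section~\ref{sec:refine} explains how solved
problems tell us where to sample next. Section~\ref{sec:two} treats
two-round schemes and settles the convex case.
Section~\ref{sec:nonconvex} deals with sampling inside arbitrary credal
sets of finite dimension, and Section~\ref{sec:conclusion} closes with
remarks on methods and limitations. A volume estimate used in both
upper bounds is proved in an appendix.

\section{Choice Functions and Samples}
\label{sec:choice}

Let $\pspace$ be any set of states. A \emph{credal set} $\credal$ is a
non-empty set of finitely additive probabilities on the power set of
$\pspace$. It need not be convex or closed. A \emph{decision problem}
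is a set $D$ of decisions together with uniformly bounded gambles
$f_d\colon\pspace\to\SetR$, $d\in D$. We fix the utility scale so that
$\sup f_d-\inf f_d\le1$ for every $d$. The \emph{regret} of $d$ under
$P$ is
\begin{equation*}
  r(d,P)=\sup_{e\in D}E_P(f_e)-E_P(f_d),
\end{equation*}
and $d$ is \emph{Bayes} for $P$ if its regret is zero. Put
\begin{equation*}
  \opt^\epsilon(\credal)=\{d\in D\colon
  r(d,P)\le\epsilon\text{ for some }P\in\credal\},
  \qquad \opt(\credal)=\opt^0(\credal).
\end{equation*}
When the supremum of the ranges of the gambles is $1$, these are the
choice functions of \cite{troffaes}. From now on, $0<\epsilon\le1$.

We assume that each problem comes with a \emph{solver}, which assigns a
Bayes decision $d(P)$ to every $P$ in the convex hull
$\cohull(\credal)$. A call to the solver reveals this decision and its
gamble.

\begin{definition}
  A finite set $s\subseteq\credal$ is \emph{$\epsilon$-sufficient} if
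  $\opt(\credal)\subseteq\opt^\epsilon(s)$. It is
  \emph{$\epsilon$-representative} if for each $P\in\credal$ there is a
  $Q\in s$ such that
  \begin{equation*}
    r(d,Q)+r(d(Q),P)\le\epsilon
    \quad\text{for every $d$ that is Bayes for $P$.}
  \end{equation*}
\end{definition}

A sufficient sample satisfies
\begin{equation*}
  \opt(\credal)\subseteq\bigcup_{Q\in s}\opt^\epsilon(\{Q\})
  \subseteq\opt^\epsilon(\credal),
\end{equation*}
which is the approximate form of the identity sought in
\cite[Sec.~6]{troffaes}. A representative sample is sufficient, and
moreover the decisions returned for it include one of regret at most
$\epsilon$ for each $P\in\credal$. Our upper bounds produce
representative samples, and our lower bounds apply already to
sufficient ones.

\begin{definition}
  A \emph{$T$-round scheme} knows $\credal$ and $\epsilon$, but not the
  decision problem. In each of $T$ rounds it submits a finite subset of
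  $\cohull(\credal)$ to the solver, chosen using the answers from
  earlier rounds and its own randomness. Its \emph{cost} is the total
  number of calls, and its \emph{sample} consists of the submitted
  elements of $\credal$. It is \emph{internal} if it submits only
  elements of $\credal$.

  We write $S_T(\credal,\epsilon)$ for the least $m$ such that some
  internal $T$-round scheme, for every problem and solver, has cost at
  most $m$ and yields an $\epsilon$-sufficient sample with probability
  at least $2/3$.
\end{definition}

For example, Monte Carlo sampling with a fixed sample size is a
one-round scheme.

Suppose that the affine hull of $\credal$ has finite dimension $k\ge1$.
If $\pspace$ is finite, or has been replaced by a finite partition as
in \cite{troffaes}, then $k$ is less than the number of states.
Identify the affine hull with $\SetR^k$, with the origin in $\credal$.
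The total variation distance
$\|P-Q\|=\sup_{A\subseteq\pspace}|P(A)-Q(A)|$ defines a norm on
$\SetR^k$. Let $B$ be its unit ball and $B^\circ$ the polar of $B$.

The expectation of $f_d$ is an affine function $\ell_d$ on $\SetR^k$,
with slope $a_d\in B^\circ$. Hence $\varphi=\sup_d\ell_d$ is convex and
$1$-Lipschitz, and $r(d,x)=\varphi(x)-\ell_d(x)$. If $d$ is Bayes at
$x$, then $a_d$ belongs to the subdifferential $\partial\varphi(x)$. If
also $e$ is Bayes at $z$, then
\begin{equation}\label{eq:mutual}
  r(d,z)+r(e,x)=(a_d-a_e)\cdot(x-z).
\end{equation}
Conversely, the slopes of $[0,1]$-valued gambles form a convex set with
closure $B^\circ$, so they include $\frac12B^\circ$. Fix one such
gamble for each slope in $\frac12B^\circ$. By adding constants, we can
regard any family of affine functions with slopes in $\frac12B^\circ$
and bounded intercepts as a decision problem.

Below, $c$ and $C$ are positive absolute constants, and $c_k$ and $C_k$
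depend only on $k$. Their values may change from line to line. We write
$|\cdot|$ for the Euclidean norm, $\omega$ for the volume of its unit
ball, and $\#$ for cardinality. For a convex body $W\subseteq\SetR^k$
we use the following inequalities of Rogers--Shephard,
Blaschke--Santal\'o \cite[Ch.~10]{schneider}, and Bourgain--Milman
\cite{bm}, respectively:
\begin{align}
  \vol(W-W)&\le4^k\vol W,\label{eq:rs}\\
  \vol W\,\vol W^\circ&\le\omega^2
    &&\text{if $W$ has centroid $0$,}\label{eq:bs}\\
  \vol W\,\vol W^\circ&\ge c^k\omega^2
    &&\text{if $W=-W$.}\label{eq:bm}
\end{align}
Finally, $N_\epsilon$ is the least number of closed balls of radius
$\epsilon$ for $\|\cdot\|$, centred in $\cohull(\credal)$, that cover
$\cohull(\credal)$. As this set has diameter at most $1$, comparison of
volumes gives $N_\epsilon\le(3/\epsilon)^k$.

\section{Plausible Slopes and Refinements}
\label{sec:refine}

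By Eq.~\eqref{eq:mutual}, we need to sample finely only in those
directions in which the slope of the Bayes decision is still uncertain.
We now turn this observation into a family of local norms.

Let $g\colon\SetR^k\to\SetR$ be convex, and let
$\psi\colon\SetR^k\to\SetR\cup\{+\infty\}$ be convex and lower
semicontinuous. Put
\begin{equation*}
  \sigma(x,a)=g(x)+\psi(a)-a\cdot x,
  \qquad G_h(x)=\{a\colon\sigma(x,a)\le h\}.
\end{equation*}
We call $\sigma$ a \emph{gap} if $\partial g(x)\subseteq G_0(x)$ and
$G_h(x)$ is a convex body, for all $x$ and all $h>0$. Its \emph{local
norms at level $h$} are
\begin{equation*}
  \|v\|_x=\frac1h\max_{a,b\in G_h(x)}(a-b)\cdot v.
\end{equation*}

\begin{lemma}\label{lem:slow}
  Consider a gap and its local norms at level $h$. If
  $\|y-x\|_x\le1/2$, then
  \begin{equation*}
    G_{h/2}(y)\subseteq G_h(x)\subseteq G_{2h}(y)
    \quad\text{and}\quad
    \tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x.
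  \end{equation*}
\end{lemma}
\begin{proof}
  Take $a_0\in\partial g(x)$ and $a_1\in\partial g(y)$. Whenever
  $\psi(a)$ is finite,
  \begin{equation*}
    (a_0-a)\cdot(y-x)\le\sigma(y,a)-\sigma(x,a)\le(a_1-a)\cdot(y-x).
  \end{equation*}
  Suppose that $\sigma(x,a)=th$ with $1<t<\infty$. By convexity,
  $a_0+(a-a_0)/t\in G_h(x)$. Hence $|(a-a_0)\cdot(y-x)|\le th/2$, and
  the left inequality gives $\sigma(y,a)\ge th/2>h/2$. This proves the
  first inclusion. In particular $a_1\in G_h(x)$, so the right
  inequality gives the second inclusion. The comparison of norms
  follows, because convexity yields
  $G_{2t}(y)-a_1\subseteq2(G_t(y)-a_1)$ for every $t>0$.
\end{proof}

\begin{lemma}\label{lem:net}
  Consider a gap and its local norms at level $h$. Let
  $0<\theta\le1/2$ and $X\subseteq\SetR^k$, and let $X^+$ be a
  measurable set containing $\{y\colon\|y-x\|_x\le1/16\}$ for every
  $x\in X$. Suppose that
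  \begin{equation*}
    \Gamma=\{(y,a)\colon y\in X^+,\ \sigma(y,a)\le2h\}
  \end{equation*}
  has finite volume. Then there is a set $Z\subseteq X$ with
  \begin{equation*}
    \#Z\le\left(\frac{C}{\theta h}\right)^k\frac{\vol\Gamma}{\omega^2}
  \end{equation*}
  such that each $x\in X$ satisfies $\|x-z\|_z\le\theta$ for some
  $z\in Z$.
\end{lemma}
\begin{proof}
  For $z\in X$, let
  \begin{equation*}
    W_z=\{y\colon\|y-z\|_z\le\theta/8\}
    =z+\tfrac{\theta h}{8}\bigl(G_h(z)-G_h(z)\bigr)^\circ.
  \end{equation*}
  By Lemma~\ref{lem:slow}, $W_z\times G_h(z)\subseteq\Gamma$. By
  Eqs.~\eqref{eq:rs} and~\eqref{eq:bm}, this product has volume at
  least $(c\theta h)^k\omega^2$. So every $Z\subseteq X$ for which the
  $W_z$ are disjoint obeys the stated bound. Take a maximal such $Z$.
  For $x\in X$ there are then $z\in Z$ and $w\in W_x\cap W_z$.
  Lemma~\ref{lem:slow} gives
  $\|\cdot\|_z\le2\|\cdot\|_w\le4\|\cdot\|_x$, and therefore
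  $\|x-z\|_z\le4\theta/8+\theta/8\le\theta$.
\end{proof}

A scheme can build a gap from what it has seen. Let $g$ be the maximum
of finitely many functions $\ell_d$ returned by the solver, and let
$Y\subseteq\SetR^k$ be a non-empty finite set of \emph{nodes}. The
\emph{observed gap} is
\begin{equation}\label{eq:observed}
  \sigma(x,a)=g(x)-a\cdot x-\min_{y\in Y}\bigl(g(y)-a\cdot y\bigr)
  \quad\text{for }a\in2B^\circ,
\end{equation}
and $\sigma(x,a)=+\infty$ for other $a$. This is a gap, because any
$a\in\partial g(x)$ lies in $B^\circ$ and satisfies $\sigma(x,a)\le0$,
and $\sigma(x,\cdot)$ is continuous on $2B^\circ$.

An \emph{$h$-refinement} of $X\subseteq\credal$ is a smallest set
$Z\subseteq X$ such that each $x\in X$ satisfies $\|x-z\|_z\le1/2$ for
some $z\in Z$, in the local norms at level $h$ of the observed gap. It
is finite because $X$ is bounded and $G_h(z)\subseteq2B^\circ$.
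Choosing it takes no further calls to the solver.

Say that a slope $a\in2B^\circ$ \emph{favours $x$ over $Y$} if
\begin{equation*}
  \varphi(x)-a\cdot x\le\min_{y\in Y}\bigl(\varphi(y)-a\cdot y\bigr).
\end{equation*}
Every element of $\partial\varphi(x)$ does so, for any $Y$.

\begin{lemma}\label{lem:correct}
  Suppose that $g\ge\varphi-h/2$ on $Y$, and let $Z$ be an
  $h$-refinement of $X$. For each $x\in X$ there is a $z\in Z$ such
  that $(a-b)\cdot(x-z)\le h/2$ whenever $a$ favours $x$ over $Y$ and
  $b\in\partial\varphi(z)$.
\end{lemma}
\begin{proof}
  Choose $z$ with $\|x-z\|_z\le1/2$. Since $g\le\varphi$ everywhere and
  $g\ge\varphi-h/2$ on $Y$, we have $a\in G_{h/2}(x)$ and
  $b\in G_{h/2}(z)$. By Lemma~\ref{lem:slow}, both lie in $G_h(z)$, and
  the claim follows from the definition of $\|\cdot\|_z$.
\end{proof}

\section{Sampling in Two Rounds}
\label{sec:two}

Our two-round scheme draws a nearly uniform pilot sample and then
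refines once. The point of the analysis is that, by
Lemma~\ref{lem:net}, the size of the refinement is bounded by a volume,
which can be estimated one slope at a time.

\begin{theorem}\label{thm:two}
  Let $\credal$ be any credal set of dimension $k$, and let $n\ge1$.
  There is a two-round scheme whose first round consists of at most $n$
  elements of $\cohull(\credal)$, and whose second round is always an
  $\epsilon$-representative subset of $\credal$. For every problem and
  solver, the expected size of the second round is at most
  \begin{equation*}
    C^k\left(\frac{N_\epsilon}{n}+\sqrt{N_\epsilon}\right).
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $K=\closure(\cohull(\credal))+\frac\epsilon4B$, and let $\mu$ be
  the uniform distribution on $K$. Fix a measurable map
  $\pi\colon K\to\cohull(\credal)$ with finite range and
  $\|\pi(y)-y\|\le\epsilon/2$. Draw $n$ nodes independently from $\mu$,
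  and call the solver at their images under $\pi$. Let $Y$ be the set
  of nodes, and let $g$ be the maximum of the returned affine
  functions. Regret is $2$-Lipschitz, so $g\ge\varphi-\epsilon$ on $Y$.
  In the second round, submit a $2\epsilon$-refinement $Z$ of
  $\credal$. It is $\epsilon$-representative by
  Lemma~\ref{lem:correct} and Eq.~\eqref{eq:mutual}.

  We first check that Lemma~\ref{lem:net} applies with $X=\credal$,
  $X^+=K$ and $h=2\epsilon$. Let $x\in\credal$ and
  $a_0\in\partial g(x)$. As $K-x\supseteq\frac\epsilon4B$, the set
  $\frac\epsilon4(K-x)^\circ$ lies in $B^\circ$. For $b$ in this set,
  $a_0+b\in2B^\circ$ and
  \begin{equation*}
    \sigma(x,a_0+b)\le\sigma(x,a_0)+\max_{y\in Y}b\cdot(y-x)
    \le\epsilon/4.
  \end{equation*}
  Thus $G_h(x)-a_0\supseteq\frac\epsilon4(K-x)^\circ$, and
  $\|v\|_x\le1/8$ implies $x+v\in K$. Consequently,
  \begin{equation}\label{eq:size}
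    \#Z\le\frac{C^k}{\epsilon^k\omega^2}\int_{2B^\circ}\vol U(a)\,da,
    \qquad U(a)=\{x\in K\colon\sigma(x,a)\le4\epsilon\}.
  \end{equation}

  Fix $a\in2B^\circ$. Let $x_0$ minimise $\varphi(x)-a\cdot x$ over
  $K$, and put
  \begin{equation*}
    F(x)=\varphi(x)-\varphi(x_0)-a\cdot(x-x_0),\qquad
    V_t=V_t(a)=\{x\in K\colon F(x)\le t\}.
  \end{equation*}
  These sets do not depend on the nodes. For $0<t\le t'$, convexity
  gives $V_{t'}-x_0\subseteq(t'/t)(V_t-x_0)$. In particular, $\mu(V_t)$
  is continuous in $t>0$. We claim that
  \begin{equation}\label{eq:claim}
    \mathbb{E}\,\mu(U(a))\le C^kp,
    \qquad\text{where }p=\max\{\mu(V_{5\epsilon}),\,k2^k/n\}.
  \end{equation}
  We may assume that $p<1$.

  For $x\in K$, let $R_t(x)=\cohull(\{x\}\cup V_t)\setminus V_{2t}$.
  Suppose that $t\ge5\epsilon$, that $V_t$ contains a node, and that
  $x\in U(a)$. The convex function $F+g-\varphi$, which is $g$ minus an
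  affine function, is at most $t$ on $V_t$. By
  Eq.~\eqref{eq:observed}, it is at most $t+4\epsilon$ at $x$. Any node
  in $\cohull(\{x\}\cup V_t)$ therefore has $F\le t+5\epsilon\le2t$.
  Hence $R_t(x)$ contains no node.

  To bound the size of $R_t(x)$ from below, let $\lambda=\lambda_t(x)$
  be the norm of $x-x_0$ with respect to the unit ball $V_t-V_t$.
  Choose a linear functional $u$ with $u(x-x_0)=\lambda$ and $|u|\le1$
  on $V_t-V_t$. On $V_t$, the values of $u(\cdot-x_0)$ lie in a
  subinterval of $[-1,1]$ of length $1$, and on $V_{2t}$ they are at
  most $2$. It follows that the sets
  \begin{equation*}
    \tfrac12V_t+\tfrac12\bigl(x_0+\tfrac i\lambda(x-x_0)\bigr),
    \qquad i\in\SetZ,\quad 6\le i\le\lambda,
  \end{equation*}
  have disjoint interiors and lie in $R_t(x)$. So
  $\mu(R_t(x))\ge2^{-k}\mu(V_t)(\lambda_t(x)-6)$.

  For $1\le j\le\lceil1/p\rceil$, choose increasing $t_j\ge5\epsilon$
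  with $\mu(V_{t_j})=\min\{jp,1\}$, and read $V_{t_0}$ as the empty
  set. If $x\in U(a)$, and $j$ is the first index for which $V_{t_j}$
  contains a node, then the disjoint sets $V_{t_{j-1}}$ and
  $R_{t_j}(x)$ contain no node. As $np\ge k2^k$,
  \begin{equation*}
    \Pr(x\in U(a))
    \le\sum_je^{-(j-1)}\,e^{-k(\lambda_{t_j}(x)-6)}.
  \end{equation*}
  Moreover, by Eq.~\eqref{eq:rs},
  \begin{equation*}
    \int_{\SetR^k}e^{-k\lambda_t(x)}\,dx
    =k!\,k^{-k}\vol(V_t-V_t)\le4^k\vol V_t.
  \end{equation*}
  Integrating over $x$ gives
  $\mathbb{E}\,\mu(U(a))\le(4e^6)^k\sum_je^{1-j}jp$, which proves
  Eq.~\eqref{eq:claim}.

  Lemma~\ref{lem:volume} in the appendix, applied to $F$ as a function
  of $(x,a)\in K\times2B^\circ$, shows that
  \begin{equation*}
    \int_{2B^\circ}\vol V_{5\epsilon}(a)\,da
    \le C^k\epsilon^{k/2}\omega\sqrt{\vol K\,\vol B^\circ}.
  \end{equation*}
  Together with Eqs.~\eqref{eq:size} and~\eqref{eq:claim}, this gives
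  $\mathbb{E}\,\#Z\le C^k(J/n+\sqrt J)$, where, by Eq.~\eqref{eq:bs},
  \begin{equation*}
    J=\frac{\vol K\,\vol B^\circ}{\epsilon^k\omega^2}
    \le\frac{\vol K}{\vol(\epsilon B)}\le2^kN_\epsilon.\qedhere
  \end{equation*}
\end{proof}

For a convex credal set, both terms in this bound are unavoidable in
the total cost.

\begin{theorem}\label{thm:lower}
  Let $\credal$ be a convex credal set of dimension $k$.
  \begin{enumerate}[(i)]
  \item There is a decision problem for which every
    $\epsilon$-sufficient sample has at least $c^k\sqrt{N_\epsilon}$
    elements.
  \item Suppose that a two-round scheme makes at most $n\ge0$ calls in
    its first round and at most $m$ in total, and yields an
    $\epsilon$-sufficient sample with probability at least $2/3$ for
    every problem and solver. Then $m\ge c^kN_\epsilon/(n+1)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $X$ be a maximal subset of $\credal$ with pairwise distances
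  greater than $\epsilon$. Then $\#X\ge N_\epsilon$.

  (i) Put $K_0=\cohull(X)$, $K=K_0+\epsilon B$ and
  $\Lambda=\frac12B^\circ$. Note that
  $\vol K\ge2^{-k}N_\epsilon\vol(\epsilon B)$. By Brenier's theorem
  \cite{brenier}, there is a convex function $\psi$ whose gradient maps
  the uniform distribution on $\Lambda$ to the uniform distribution on
  $K$. As $K$ is bounded, we may take $\psi$ Lipschitz on $\Lambda$.
  For $a\in\Lambda$, define
  \begin{equation*}
    g(x)=\max_{b\in\Lambda}\bigl(b\cdot x-\psi(b)\bigr),\quad
    \sigma(x,a)=g(x)+\psi(a)-a\cdot x,\quad
    \eta(a)=\min_{x\in K_0}\sigma(x,a).
  \end{equation*}
  The function $\sigma(\cdot,a)$ is non-negative and $1$-Lipschitz. For
  almost every $a$, it vanishes at $\nabla\psi(a)\in K$. By continuity,
  $0\le\eta\le\epsilon$ on all of $\Lambda$.

  Take $D=\Lambda$, with $\ell_a(x)=a\cdot x-\psi(a)+\eta(a)$. Bayes
  decisions exist by compactness. On $K_0\subseteq\credal$, every
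  $\ell_a$ lies below $g$ and touches it, so $\opt(\credal)=D$. Also
  $\varphi\ge g$, so $r(a,y)\ge\sigma(y,a)-\epsilon$. If $s$ is
  $\epsilon$-sufficient, then the convex bodies
  $W_y=\{a\in\Lambda\colon\sigma(y,a)\le2\epsilon\}$, $y\in s$,
  therefore cover $\Lambda$.

  Let $W=W_y$ have centroid $w$. If $\psi$ is differentiable at
  $a\in(w+W)/2$, and $b\in W$, then $a+(b-w)/2\in W$, and convexity
  gives $(\nabla\psi(a)-y)\cdot(b-w)/2\le2\epsilon$. Thus
  $\nabla\psi(a)\in y+4\epsilon(W-w)^\circ$. By the choice of $\psi$
  and Eq.~\eqref{eq:bs},
  \begin{equation*}
    \frac{2^{-k}\vol W}{\vol\Lambda}
    \le\frac{(4\epsilon)^k\omega^2}{\vol W\,\vol K}.
  \end{equation*}
  Hence, using Eq.~\eqref{eq:bm},
  \begin{equation*}
    \#s\ge\left(\frac{\vol\Lambda\,\vol K}
    {(8\epsilon)^k\omega^2}\right)^{1/2}\ge c^k\sqrt{N_\epsilon}.
  \end{equation*}

  (ii) Let $L=6(n+1)$, and let $2\rho$ be the supremum, over
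  $L$-element subsets of $\credal$, of their smallest pairwise
  distance. Choose an $L$-element set $Z\subseteq\credal$ with pairwise
  distances at least $\rho$. A maximal subset of $\credal$ with
  distances greater than $2\rho$ has fewer than $L$ elements. So some
  ball of radius $2\rho$, centred at a point $z_*\in\credal$, contains
  a set $X'\subseteq X$ with $\#X'\ge N_\epsilon/L$.

  Draw $z\in Z$ and $x'\in X'$ uniformly and independently, and put
  \begin{equation*}
    y=(z+z_*)/2,\qquad p=y+(x'-z_*)/100.
  \end{equation*}
  Both points lie in $\credal$, and $\|p-y\|\le\rho/50$. Consider the
  decisions $x\mapsto a\cdot(x-y)$ for $a\in\frac12B^\circ$, and
  $x\mapsto\rho/50+a\cdot(x-p)$ for $a\in\frac14B^\circ$. For this
  problem,
  \begin{equation*}
    \varphi(x)=\max\bigl\{\|x-y\|/2,\ \rho/50+\|x-p\|/4\bigr\}.
  \end{equation*}
  The constant decision $\rho/50$ is Bayes at $p$, and has regret at
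  least $\|x-p\|/4$ at $x$. A sufficient sample must therefore contain
  a point within $4\epsilon$ of $p$.

  Outside the ball of radius $\rho/5$ about $y$, the first term in the
  maximum is strictly larger. There we let the solver's answer depend
  only on the query and $z$. These balls are disjoint for distinct $z$,
  so the first round meets the relevant one with probability at most
  $1/6$. If it does not, then the whole sample is independent of $x'$.
  For given $z$, the possible values of $p$ are more than
  $\epsilon/100$ apart, so at most $801^k$ of them are within
  $4\epsilon$ of any one point. Thus
  $2/3\le1/6+801^kmL/N_\epsilon$, as required.
\end{proof}

\begin{corollary}\label{cor:law}
  For every convex credal set $\credal$ of dimension $k$, and every
  $T\ge2$,
  \begin{equation*}
    c^kN_\epsilon\le S_1(\credal,\epsilon)\le C^kN_\epsilon,
    \qquad
    c^k\sqrt{N_\epsilon}\le S_T(\credal,\epsilon)
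    \le S_2(\credal,\epsilon)\le C^k\sqrt{N_\epsilon}.
  \end{equation*}
\end{corollary}
\begin{proof}
  The lower bounds are Theorem~\ref{thm:lower}, with $n=0$ in part
  (ii). There is an $\epsilon/2$-net of size at most $5^kN_\epsilon$,
  and it is $\epsilon$-representative by Eq.~\eqref{eq:mutual}. For
  $S_2$, apply Theorem~\ref{thm:two} with
  $n=\lceil\sqrt{N_\epsilon}\rceil$, and omit the second round if it
  exceeds three times the bound on its expected size.
\end{proof}

Many non-convex credal sets, such as the set of all product
probabilities on a finite product space, are smooth images of convex
sets. Two internal rounds suffice for these as well. In the next
result, $k$ is the number of parameters, and the affine dimension may
be infinite.

\begin{corollary}\label{cor:smooth}
  Let $\credal=\{P_\theta\colon\theta\in\Theta\}$, where $\Theta$ is a
  convex subset of the Euclidean unit ball of $\SetR^k$. Suppose that,
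  for every $[0,1]$-valued gamble $f$, the function
  $\theta\mapsto E_{P_\theta}(f)$ has a gradient which is bounded by
  $L>0$ and $L$-Lipschitz. Then an internal two-round scheme always
  yields an $\epsilon$-representative sample, at expected cost at most
  $C^k(1+L/\epsilon)^{k/2}$.
\end{corollary}
\begin{proof}
  The proof of Theorem~\ref{thm:two} applies to any norm and any family
  of affine functions with slopes in its dual ball. Use the norm
  $2L|\cdot|$ and the tangent planes, at points of $\Theta$, of the
  convex functions $E_{P_\theta}(f_d)+L|\theta|^2/2$. If $d$ is Bayes
  for $P_\theta$, then its tangent plane at $\theta$ is maximal there.
  Everywhere on $\Theta$, the regret of this plane is at least the
  regret of $d$. Finally, $\Theta$ has an $\epsilon$-net of size at
  most $(1+4L/\epsilon)^k$.
\end{proof}

\section{Sampling Inside Non-Convex Credal Sets}
\label{sec:nonconvex}

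The pilot sample of Theorem~\ref{thm:two} may lie outside $\credal$,
and the decisions that it produces need not be optimal. We now ask what
can be done by sampling from an arbitrary $\credal$ itself.

\subsection{Logarithmically Many Rounds Suffice}

Let $B_2$ be the open Euclidean unit ball. By John's theorem, we may
choose coordinates with $\|v\|\le|v|\le\sqrt k\,\|v\|$. Then slopes in
$B^\circ$ have Euclidean length at most $1$, and points of $\credal$
have Euclidean length at most $\sqrt k$.

In this subsection, the nodes $Y$ are elements of $\credal$ at which
the solver has been called, and $g$ is the maximum of its answers
there. Thus $g=\varphi$ on $Y$. Write $b_z$ for the slope returned at
$z$. We say that $Y$ \emph{resolves} $X\subseteq\credal$ \emph{at level
$\delta$} if for each $x\in X$ there is a $z\in Y$ such that
\begin{equation}\label{eq:resolve}
  (a-b_z)\cdot(x-z)\le\delta
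  \quad\text{for every $a$ that favours $x$ over $Y$.}
\end{equation}

\begin{lemma}\label{lem:step}
  Let $0<h\le\delta\le6$. Suppose that $Y$ resolves $X$ at level
  $\delta$, and let $Z$ be an $h$-refinement of $X$. Then $Y\cup Z$
  resolves $X$ at level $h$, and
  \begin{equation*}
    \#Z\le C_k\left(\frac{\delta}{h^2}\right)^{k/2}
    \vol\bigl(X+\sqrt\delta B_2\bigr)^{1/2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  The first claim follows from Lemma~\ref{lem:correct}, because a slope
  that favours $x$ over $Y\cup Z$ also favours $x$ over $Y$.

  Let $x\in X$, with $z\in Y$ as in Eq.~\eqref{eq:resolve}. Taking
  $a\in\partial\varphi(x)$ shows that
  $\varphi(x)-g(x)\le(a-b_z)\cdot(x-z)\le\delta$. Further, every
  $a\in2B^\circ$ satisfies
  \begin{equation*}
    \min_{y\in Y}\bigl(\varphi(y)-a\cdot y\bigr)
    \le\varphi(x)-a\cdot x+\delta.
  \end{equation*}
  This is immediate unless $a$ favours $x$ over $Y$. In that case it
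  follows from Eq.~\eqref{eq:resolve} and
  $\varphi(z)\le\varphi(x)-b_z\cdot(x-z)$. Combining these two facts,
  we find that for $x\in X$ and $a$ in the observed set $G_h(x)$,
  \begin{equation}\label{eq:three}
    \varphi(x)-a\cdot x
    \le\inf_{y\in X\cup Y}\bigl(\varphi(y)-a\cdot y\bigr)+3\delta.
  \end{equation}

  Define the convex functions
  \begin{equation*}
    \Phi(w)=\sup_{a\in2B^\circ}\,\inf_{y\in X\cup Y}
    \bigl(\varphi(y)+a\cdot(w-y)\bigr),
    \qquad F(w)=\Phi(w)+|w|^2/2.
  \end{equation*}
  The convex conjugate $F^*$ is finite everywhere. Put
  $\sigma'(x,a)=F(x)+F^*(a)-a\cdot x\ge0$, with sublevel sets
  $G'_t(x)$. Thus $a\in G'_t(x)$ means that
  $F(w)\ge F(x)+a\cdot(w-x)-t$ for all $w$. By strong convexity,
  $G'_t(x)$ contains a Euclidean ball of radius $\sqrt{2t}$. As $\Phi$
  is $2$-Lipschitz, taking $|w-x|=1$ shows that its elements have
  length at most $3+|x|+t$. In particular, $\sigma'$ is a gap. Its
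  local norms at level $3\delta$ satisfy
  $\|v\|'_x\ge|v|/\sqrt\delta$.

  Since $\Phi\le\varphi$ on $X$, Eq.~\eqref{eq:three} gives
  $\Phi(w)\ge\Phi(x)+a\cdot(w-x)-3\delta$ for all $w$. Hence
  $x+G_h(x)\subseteq G'_{3\delta}(x)$ for $x\in X$, and the observed
  local norms at level $h$ satisfy
  $\|\cdot\|_x\le(3\delta/h)\|\cdot\|'_x$ there. As $Z$ has minimal
  size, it is no larger than the set given by Lemma~\ref{lem:net} for
  $\sigma'$ at level $3\delta$, with $\theta=h/(6\delta)$ and
  $X^+=X+\sqrt\delta B_2$. So
  \begin{equation*}
    \#Z\le C_kh^{-k}
    \vol\{(y,a)\colon y\in X^+,\ \sigma'(y,a)\le6\delta\}.
  \end{equation*}
  All slopes in this set have length at most $C_k$, and
  Lemma~\ref{lem:volume} completes the proof.
\end{proof}

The volume factor in this lemma is what makes the number of rounds
independent of $\epsilon$. After one round, the parts of $\credal$ that
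are poorly resolved have small neighbourhoods.

\begin{theorem}\label{thm:rounds}
  For every credal set of dimension $k$, there is a deterministic
  internal scheme with $2+\lceil\log_2(k+1)\rceil$ rounds which always
  yields an $\epsilon$-representative sample, at cost at most
  $C_k\epsilon^{-k/2}$.
\end{theorem}
\begin{proof}
  Put $\rho=\sqrt\epsilon$. In the first round, submit a maximal set
  $Y\subseteq\credal$ with Euclidean distances greater than $\rho$.
  Then $\#Y\le C_k\epsilon^{-k/2}$. For $x\in\credal$, choose
  $y(x)\in Y$ with $|x-y(x)|\le\rho$, and use the observed gap to
  define
  \begin{equation*}
    \Delta(x)=\max_{a\in G_0(x)}|a-b_{y(x)}|\le3.
  \end{equation*}
  Let $X_0$ consist of the $x\in\credal$ with $\Delta(x)\le\rho$, and
  for $j\ge1$ let $X_j$ consist of those with
  $2^{j-1}\rho<\Delta(x)\le2^j\rho$. Only indices with $2^j\rho\le6$
  occur. A slope that favours $x$ over $Y$ lies in $G_0(x)$, so $Y$
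  resolves $X_j$ at level $2^j\epsilon$. We claim that for $j\ge1$,
  with $R=2^{j/2}\rho$,
  \begin{equation}\label{eq:thin}
    \vol(X_j+RB_2)\le C_k2^{-j/2}.
  \end{equation}

  Consider the $2$-Lipschitz convex function
  \begin{equation*}
    \Phi(w)=\max_{a\in2B^\circ}\min_{y\in Y}
    \bigl(\varphi(y)+a\cdot(w-y)\bigr).
  \end{equation*}
  Its distributional Laplacian is a non-negative measure $\nu$. Let
  $m_y(t)$ be the mean of $\Phi-\Phi(y)$ on the sphere of radius $t$
  about $y$. This function of $t$ is convex and $2$-Lipschitz, and
  vanishes at $0$. By the divergence theorem,
  $\nu(y+t\closure(B_2))$ equals $k\omega t^{k-1}$ times its right
  derivative. Hence
  \begin{equation}\label{eq:flux}
    k\omega t^{k-2}m_y(t)\le\nu(y+t\closure(B_2))\le2k\omega t^{k-1}.
  \end{equation}

  Let $x\in X_j$ and $y=y(x)$, let $\ell$ be the affine function
  returned at $y$, and let $a$ attain $\Delta(x)$. Then $\Phi\ge\ell$
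  and $\Phi(y)=\ell(y)$. Since $a\in G_0(x)$, we also have
  $\Phi(w)\ge g(x)+a\cdot(w-x)$. As $g\ge\ell$,
  \begin{equation*}
    \Phi(w)-\ell(w)\ge\max\{0,(a-b_y)\cdot(w-x)\}.
  \end{equation*}
  Because $|x-y|\le R$, the right side is at least $R\Delta(x)$ on a
  fraction $c_k$ of the sphere of radius $4R$ about $y$. So
  $m_y(4R)\ge c_kR\Delta(x)$, and by Eq.~\eqref{eq:flux} the closed
  ball of radius $5R$ about $x$ has $\nu$-measure at least
  $c_k2^j\rho R^{k-1}$. All these balls lie in one ball of radius
  $C_k$, whose $\nu$-measure is at most $C_k$. A maximal subset of
  $X_j$ with distances greater than $10R$ thus has at most
  $C_k/(2^j\rho R^{k-1})$ elements. The balls of radius $11R$ about
  these elements cover $X_j+RB_2$, which proves Eq.~\eqref{eq:thin}.

  There remain $m=1+\lceil\log_2(k+1)\rceil$ rounds, and $2^m-1>2k$.
  Treat the non-empty sets $X_j$, $j\ge1$, in parallel, each starting
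  from $Y$. For $X_j$, put
  \begin{equation*}
    u=2^{j/(2^m-1)},\qquad
    \delta_i=\epsilon u^{2^{m-i}-1}\quad(0\le i\le m).
  \end{equation*}
  Then $\delta_0=2^j\epsilon=R^2\le6$, $\delta_m=\epsilon$, and
  $\delta_{i-1}/\delta_i^2=u/\epsilon$. In the $i$th remaining round,
  submit a $\delta_i$-refinement of $X_j$, and add it to the nodes for
  $X_j$. By Lemma~\ref{lem:step} and Eq.~\eqref{eq:thin}, the total
  cost of these rounds is at most
  \begin{equation*}
    C_k\,m\,\epsilon^{-k/2}\sum_{j\ge1}
    2^{j\left(\frac{k}{2(2^m-1)}-\frac14\right)}
    \le C_k\epsilon^{-k/2}.
  \end{equation*}
  At the end, every $X_j$ is resolved at level $\epsilon$. By
  Eq.~\eqref{eq:mutual}, the sample is $\epsilon$-representative.
\end{proof}

\subsection{Logarithmically Many Rounds Are Needed}

For the lower bound, we interleave many copies of a hard credal set in
such a way that a call in one copy reveals nothing about the details of
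another. The first round then mostly serves to find out which copy
matters.

\begin{theorem}\label{thm:hard}
  Let $1\le T\le k$. For every sufficiently small $\epsilon$, there is
  a finite credal set $\credal$ on $k+1$ states with
  \begin{equation*}
    S_T(\credal,\epsilon)\ge c_k\,\epsilon^{-\beta},
    \qquad\beta=\frac k2\left(1+9^{1-T}\right)-1.
  \end{equation*}
\end{theorem}
\begin{proof}
  It is convenient to allow smooth payoffs at first. A \emph{smooth
  problem} on a finite set $X\subseteq\SetR^m$ consists of a finite
  family of $C^2$ functions on $\SetR^m$, a solver which returns a
  maximal function at each point of $X$, and a non-empty subfamily of
  \emph{targets}, each of which is maximal somewhere on $X$. Regret is
  defined as before.

  Let $q$ range over an unbounded set of multiples of $2\cdot k!$. We
  construct, for each $q$, a set $X\subseteq q^{-1}\SetZ^m$ and a
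  random smooth problem on $X$ with a non-random number of targets. The
  sets $X$ will be bounded uniformly in $q$, and so will the payoffs
  and their first two derivatives on each bounded set. A target is
  \emph{found} if its regret is less than $1/q$ at some submitted
  point. Call such a construction \emph{$(t,\gamma)$-hard} if
  $\gamma\le m$ and, for some $\kappa\in(0,1]$ independent of $q$,
  every deterministic $t$-round scheme with calls in $X$ satisfies
  \begin{equation}\label{eq:hard}
    \mathbb{E}[\text{fraction of targets found}]
    \le\frac{\mathbb{E}[\text{cost}]}{H},\qquad H=\kappa q^\gamma.
  \end{equation}

  To start, let $X=\{0,1/q,\dots,(q-1)/q\}^m$, draw $z\in X$ uniformly,
  and take the payoffs $0$ and $\pm(x_i-z_i)$, with $0$ as the only
  target. It is found only at $z$, so this construction is
  $(1,m)$-hard.

  Suppose that we have a $(t,\gamma)$-hard construction in dimension
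  $m<k$. We build a $(t+1,(4m+\gamma)/9)$-hard one in dimension $m+1$,
  with $q^9$ in place of $q$. Choose an integer $L\ge1$ with
  $X\subseteq[-L,L]^m$, and a smooth $\chi\colon\SetR^m\to[0,1]$ which
  equals $1$ on this cube and is supported in $(-2L,2L)^m$. After
  adding a common constant, all old payoffs lie between $1$ and some
  $L'$ on the support of $\chi$. These choices do not depend on $q$.
  Put
  \begin{gather*}
    \tau=q^{-4},\qquad\rho=\frac1{mq^6},\qquad
    \mathcal{V}=\{0,1/q,\dots,(q-1)/q\}^m,\\
    \mathcal{U}=4L\tau\SetZ^m\cap[0,1]^m,\qquad
    g_v(w)=v\cdot w-\rho|v|^2/2.
  \end{gather*}
  The new set $X'$ is the union, over $v\in\mathcal{V}$ and
  $u\in\mathcal{U}$, of the sets
  \begin{equation*}
    X_{v,u}=\{(w,g_v(w))\colon w=u+\tau x+\rho v,\ x\in X\}.
  \end{equation*}
  It is bounded uniformly in $q$. Its coordinates are multiples of
  $1/(2mq^8)$, and hence of $q^{-9}$. For $w=u+\tau x+\rho v$ and
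  $v'\in\mathcal{V}\setminus\{v\}$,
  \begin{equation*}
    g_v(w)-g_{v'}(w)=(v-v')\cdot(u+\tau x)+\rho|v-v'|^2/2.
  \end{equation*}
  The first term belongs to $q^{-6}\SetZ$, and the second lies between
  $q^{-8}/(2m)$ and $q^{-6}/2$. Therefore
  \begin{equation}\label{eq:separate}
    |g_v(w)-g_{v'}(w)|\ge\tau^2/(2m).
  \end{equation}
  By this and the spacing of $\mathcal{U}$, the sets $X_{v,u}$ are
  pairwise disjoint.

  To draw a new problem, choose $v\in\mathcal{V}$ uniformly, and draw
  an independent old problem for each $u\in\mathcal{U}$. The new
  payoffs, as functions of $(w,y)\in\SetR^m\times\SetR$, are the two
  \emph{background} payoffs $\pm4mL'(y-g_v(w))$ and the \emph{planted}
  payoffs
  \begin{equation*}
    \tau^2\,(\chi F)\bigl((w-u-\rho v)/\tau\bigr),
  \end{equation*}
  where $u\in\mathcal{U}$ and $F$ is a payoff of the problem drawn for
  $u$. The new targets are the planted old targets. The bounds on
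  derivatives are preserved.

  On $X_{v',u}$ with $v'\ne v$, Eq.~\eqref{eq:separate} shows that one
  background payoff is at least $2L'\tau^2$, while all planted payoffs
  are at most $L'\tau^2$. On $X_{v,u}$, the payoffs planted for $u$
  equal $\tau^2F(x)\ge\tau^2$, and all others vanish. There we let the
  solver return the planted version of the old answer. Since
  $q^{-9}=\tau^2/q$, a call in $X_{v,u}$ reveals and finds just what
  the corresponding old call does. A call outside $X_{v,u}$ finds no
  target planted for $u$, and its answer does not depend on the problem
  drawn for $u$.

  Consider a deterministic $(t+1)$-round scheme, and let $n_{v,u}$ be
  the number of its first-round calls in $X_{v,u}$. Condition on $v$
  and on the problems drawn for all indices other than $u$. If
  $n_{v,u}=0$, then the calls in $X_{v,u}$ form a $t$-round scheme for
  the old problem, and Eq.~\eqref{eq:hard} applies. Otherwise, the
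  fraction of targets found for $u$ is at most $1\le n_{v,u}$.
  Averaging over $v$ and $u$, and using $\#\mathcal{V}=q^m\ge H$, we
  see that the expected fraction of all targets found is at most
  \begin{equation*}
    \frac{\sum_{v,u}n_{v,u}}{\#\mathcal{V}\,\#\mathcal{U}}
    +\frac{\mathbb{E}[\text{cost of later rounds}]}{H\,\#\mathcal{U}}
    \le\frac{\mathbb{E}[\text{cost}]}{H\,\#\mathcal{U}}.
  \end{equation*}
  As $H\,\#\mathcal{U}\ge\kappa(4L)^{-m}q^{4m+\gamma}$, the new
  construction is hard as claimed.

  Start in dimension $k-T+1$, and apply this step $T-1$ times. Each
  step replaces the excess $\xi=\gamma-m/2$ by $\xi/9-1/2$. We arrive
  at a $(T,\gamma)$-hard construction in dimension $k$ with
  \begin{equation*}
    \gamma-\frac k2\ge\frac{k-T+1}{2}\,9^{1-T}-\frac9{16}
    \ge\frac k2\,9^{1-T}-1,
  \end{equation*}
  that is, with $\gamma\ge\beta$. Its parameter $q$ ranges over the
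  $9^{T-1}$th powers of the multiples of $2\cdot k!$.

  It remains to make the payoffs affine. Choose $\lambda$, independent
  of $q$, such that $F+\lambda|\cdot|^2$ is convex on a fixed cube
  containing $X$, for every payoff $F$. For $p\in X$, let the decision
  $(F,p)$ be the tangent plane of this function at $p$. If the old
  solver returns $F$ at $x$, let the new one return $(F,x)$, which is
  Bayes at $x$ and reveals nothing more. For a target $F$ that is
  maximal at $p$, the decision $(F,p)$ is Bayes at $p$, and its regret
  on $X$ is at least that of $F$.

  Map the cube into the probability simplex on $k+1$ states by a fixed
  affine injection, and let $\credal$ be the image of $X$. After
  multiplication by a constant $\alpha>0$ independent of $q$, the
  decisions are expectations of gambles of range at most $1$. If
  $\epsilon<\alpha/q$, then an $\epsilon$-sufficient sample finds every
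  target. Averaging Eq.~\eqref{eq:hard} over the randomness of a scheme
  gives $S_T(\credal,\epsilon)\ge\frac23\kappa q^\beta$. The largest
  available $q<\alpha/\epsilon$ is at least $c_k/\epsilon$, which
  completes the proof.
\end{proof}

\begin{corollary}\label{cor:rounds}
  Let $T(k)$ be the least $T$ such that
  $S_T(\credal,\epsilon)=O(\epsilon^{-k/2})$ as $\epsilon\to0$,
  uniformly over credal sets of dimension at most $k$. Then
  \begin{equation*}
    1+\log_9(k/2)\le T(k)\le2+\lceil\log_2(k+1)\rceil.
  \end{equation*}
  No number of rounds achieves a smaller exponent than $k/2$ uniformly
  over these sets.
\end{corollary}
\begin{proof}
  The upper bound is Theorem~\ref{thm:rounds}. If $T<1+\log_9(k/2)$,
  then $T\le k$, and $\beta>k/2$ in Theorem~\ref{thm:hard}. The last
  claim is Theorem~\ref{thm:lower}(i) for a $k$-dimensional simplex.
\end{proof}

\section{Conclusion and Remarks}
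\label{sec:conclusion}

For convex credal sets of finite dimension, the large nets of
\cite{troffaes} cannot be avoided by drawing the sample at random.
However, inspecting the solutions once reduces the sample to the square
root of its size, up to factors exponential in the dimension, without
any retreat to pairwise choice. All problems within a round can be
solved in parallel.

For non-convex credal sets, it can pay to solve problems for
probabilities that the decision maker has ruled out. With mixtures in
the pilot sample, two rounds achieve exponent $k/2$. Without them,
Theorem~\ref{thm:hard} shows that two rounds have worst-case exponent
at least $5k/9-1$.

Several ingredients have earlier sources. That adaptivity can help on
non-symmetric classes, such as classes of convex functions, is a known
theme in information-based complexity \cite{novak}. Refining the
regions left uncertain by a random sample goes back at least to
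Clarkson and Shor \cite{cs}. The local norms of
Section~\ref{sec:refine} are slowly varying in H\"ormander's sense
\cite[\S1.4]{hormander}, and their balls play the role of Macbeath
regions, which Arya, da Fonseca and Mount \cite{afm} also count through
products of polar volumes. The levels in Theorem~\ref{thm:rounds}
resemble schedules for batched bandits \cite{prcs}.
Theorem~\ref{thm:hard} is a round elimination argument in the spirit of
\cite{mnsw}. Its separation of points from hyperplanes combines
integrality with strict convexity, as in Behrend's construction
\cite{behrend}. Related separated configurations of points and lines
are studied in \cite{cpz,hpvz}.

We have counted only calls to an exact solver, and make no claim about
the time needed to choose a refinement. The constants have not been
optimised, and the sample remains exponential in the dimension in the
worst case. It is open what the exact exponent is for a given number of
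internal rounds when that number lies strictly between $1$ and $T(k)$.

\appendix

\section{A Volume Bound for Non-Negative Gaps}

The following estimate is an application of the standard method of
complex interpolation \cite{stein}.

\begin{lemma}\label{lem:volume}
  Let $X,\Lambda\subseteq\SetR^k$ be bounded measurable sets, and let
  $g\colon X\to\SetR$ and $\psi\colon\Lambda\to\SetR$ be measurable.
  Suppose that $\sigma(x,a)=g(x)+\psi(a)-a\cdot x\ge0$ on
  $X\times\Lambda$. Then, for every $h>0$,
  \begin{equation*}
    \vol\{(x,a)\in X\times\Lambda\colon\sigma(x,a)\le h\}
    \le(\pi eh)^{k/2}\,\omega\sqrt{\vol X\,\vol\Lambda}.
  \end{equation*}
\end{lemma}
\begin{proof}
  The function
  \begin{equation*}
    I(\zeta)=\int_\Lambda\int_Xe^{-\zeta\sigma(x,a)}\,dx\,da
  \end{equation*}
  is bounded and continuous for $\operatorname{Re}\zeta\ge0$, and
  analytic for $\operatorname{Re}\zeta>0$. For $\zeta=it$ with
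  $t\ne0$, the factors $e^{-itg(x)}$ and $e^{-it\psi(a)}$ have modulus
  one. The Cauchy--Schwarz inequality and Plancherel's theorem then
  give
  \begin{equation*}
    |\zeta^{k/2}I(\zeta)|\le(2\pi)^{k/2}\sqrt{\vol X\,\vol\Lambda}
  \end{equation*}
  on the imaginary axis. The left side grows at most polynomially, so
  the Phragm\'en--Lindel\"of principle extends this bound to the right
  half-plane. The volume in question is at most
  \begin{equation*}
    e^{k/2}I\bigl(k/(2h)\bigr)
    \le(4\pi eh/k)^{k/2}\sqrt{\vol X\,\vol\Lambda}.
  \end{equation*}
  Finally, $\omega\ge(4/k)^{k/2}$, because the Euclidean unit ball
  contains a cube of side $2/\sqrt k$.
\end{proof}

\end{document}
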